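# A Short Proof of the Additive Error Bounds for Two Randomized CUR Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A matrix $A$ that does not fit in main memory can be summarized by a few of its columns $C$, a few of its rows $R$, and a small matrix $U$ linking the two. Drineas, Kannan, and Mahoney gave a linear time and a constant time algorithm for this task. For rows and columns drawn with probabilities proportional to their squared lengths, their main theorems give high probability bounds of the form

$$\|A-CUR\|_\xi\le \min_{\operatorname{rank}(B)\le k}\|A-B\|_\xi+\epsilon\|A\|_F,\qquad \xi=2,F.$$

We give one short argument for both algorithms and both norms. It uses no eigenvalue perturbation theorem and no earlier result on approximate singular value decompositions. For the linear time algorithm we recover the original theorem, including its constants. For the constant time algorithm, the singular value threshold must scale as $\epsilon^2$ rather than as $\epsilon$, and we show that the original statement fails without this correction. With the correction, we prove the bound using sample sizes that scale as $\epsilon^{-4}$ in place of $\epsilon^{-8}$.

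## 1 Introduction

We are concerned with approximating a large matrix $A\in\mathbb R^{m\times n}$ by a product $CUR$, where $C$ holds $c$ rescaled columns of $A$ and $R$ holds $r$ rescaled rows. Drineas, Kannan, and Mahoney [8] proposed two ways to compute $U$. The LinearTimeCUR algorithm inverts $C^TC$ on its top $k$ eigenvectors. The ConstantTimeCUR algorithm first samples $w$ rows of $C$ to form a matrix $W$. It then uses $W^TW$ in place of $C^TC$ and discards the eigenvalues below a threshold $\gamma\|W\|_F^2$.

The main results of [8] are its Theorems 4 and 6, one for each algorithm. Under their hypothesis that all sampling probabilities are proportional to squared lengths, we prove the following.

1. All four inequalities of [8, Theorem 4] hold, in a slightly stronger form (Theorem 1).
2. Both inequalities of [8, Theorem 6] hold once $\epsilon$ is replaced by $\epsilon^2$ in the threshold. For $\epsilon\le1$, the sample sizes required are no larger, up to constants, than those of [8] (Corollary 1(a)). For $\epsilon\ge 1$, even the zero matrix meets the bound.
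3. With the threshold exactly as in [8], the same inequalities hold for $\epsilon\le1$ if every norm is squared (Corollary 1(b)). Without the squares they can fail (Proposition 1).

| Algorithm, norm | $c$ in [8] | $c$ here | $w$ in [8] | $w$ here |
|---|---|---|---|---|
| Linear time, Frobenius | $k\eta^2/\epsilon^4$ | $k\eta^2/\epsilon^4$ | – | – |
| Linear time, spectral | $\eta^2/\epsilon^4$ | $\eta^2/\epsilon^4$ | – | – |
| Constant time, Frobenius | $k^2\eta^2/\epsilon^8$ | $k\eta^2/\epsilon^4$ | $k^2\eta^2/\epsilon^8$ | $k^2\eta^2/\epsilon^4$ |
| Constant time, spectral | $\eta^2/\epsilon^8$ | $\eta^2/\epsilon^4$ | $\eta^2/\epsilon^8$ | $\eta^2/\epsilon^4$ |

*Figure 1: Sample sizes, up to constants, for additional error $\epsilon\|A\|_F$ and failure probability $\delta$, with the corrected threshold. Here $\eta^2$ has order $1+\log(1/\delta)$. In every case $r$ has order $k/(\delta^2\epsilon^2)$ in [8] and $k/(\delta\epsilon^2)$ here.*

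The proofs in [8] rest on two approximate SVD theorems from [7], which in turn rest on matrix perturbation theory, notably the Hoffman–Wielandt inequality; see also the exposition in [13]. Most of the work lies in the constant time case. There, following Frieze, Kannan, and Vempala [10], one converts singular vectors of $W$ into approximate singular vectors of $C$, shows that these are nearly orthonormal, and tracks the defect through the later estimates.

We replace both SVD theorems by two short lemmas about the matrix $M$ that plays the part of a projection. Lemma 2 shows that $\|(I-M)X\|_\xi^2$ is stable under a change in $XX^T$ whenever $M$ is symmetric, has low rank, and has its eigenvalues in $[0,2]$. Thus $M$ need not be close to a projection. Lemma 3 uses one matrix identity both to place the eigenvalues of $M$ in this interval and to move the residual from the left of $C$ to the right, where Lemma 2 applies again. Because near-orthonormality is never needed, fewer samples suffice.

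Several ingredients are borrowed. Lemma 1 and its proof come from [10, 6], and the splitting (5) of the error comes from [8]. For orthogonal projections, Lemma 2 is a standard argument from the theory of projection-cost preserving sketches [5]. In particular, its trace estimate appears in Musco and Musco [15, Claim 4], and a similar argument is familiar in statistical PCA [2]. Our linear time proof combines these known ideas. What we add is the extension of Lemma 2 beyond projections, and Lemma 3; together they make the same proof work in constant time.

In other related work, Bakshi and Woodruff [1] apply additive projection-cost bounds to both columns and rows, but they change sides by solving regression problems, which gives a different algorithm. Gilyén, Lloyd, and Tang [11] reanalyze double sampling for matrices of rank at most $k$, again through near-orthonormality. Chia et al. [4] treat matrices of the form $Cf(W^TW)C^T$ as a whole, as we do, but require $f$ to be Lipschitz, which excludes the sharp cutoff of [8]. Kannan and Vempala [12] give a short proof of a spectral norm bound for a different $U$. Other sampling schemes achieve relative error [9, 3].

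Section 2 fixes notation and proves the two lemmas common to both algorithms. Sections 3 and 4 treat the linear time and constant time algorithms, and Section 5 concludes.

## 2 Review of Relevant Background

### 2.1 Review of Linear Algebra

We write $X_{(i)}$ and $X^{(i)}$ for the $i$-th row and column of $X$, and $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for its singular values, padded with zeros. The truncated SVD $X_k$ is a best approximation to $X$ of rank at most $k$ in both norms. It equals $PX$ for an orthogonal projection $P$ of rank at most $k$.

To treat the norms together, define for a square matrix $B$ the seminorms

$$\nu_F(B)=|\operatorname{Tr}B|,\qquad \nu_2(B)=\|B\|_2 .$$

Then $\|X\|_\xi^2=\nu_\xi(X^TX)=\nu_\xi(XX^T)$, and $\nu_\xi(XY)\le\|X\|_F\|Y\|_F$ by Cauchy–Schwarz. Expanding the square gives

$$\|X\pm Y\|_\xi^2\le\|X\|_\xi^2+2\nu_\xi(X^TY)+\nu_\xi(Y^TY).\tag{1}$$

Throughout, $k\ge1$ is the target rank, and

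$$\kappa=\begin{cases}\sqrt k&\text{if }\xi=F,\\ 1&\text{if }\xi=2,\end{cases}\qquad\qquad \eta(\delta)=1+\sqrt{\log(1/\delta)}\quad\text{for }0<\delta<1.$$

### 2.2 Review of Approximate Matrix Multiplication

For $X\ne0$, let $p_i=|X_{(i)}|^2/\|X\|_F^2$, and draw $i_1,\dots,i_s$ independently from this distribution. Let $S$ be the matrix whose $t$-th row is $e_{i_t}^T/\sqrt{sp_{i_t}}$. We call $SX$ a *sample of $s$ rows of $X$*.

The only concentration result we quote is McDiarmid's inequality [14]: if $f$ is a function of $s$ independent variables, and changing any one of them changes $f$ by at most $b$, then $\Pr[f>\mathbb Ef+x]\le e^{-2x^2/(sb^2)}$ for all $x>0$.

**Lemma 1.** *Suppose $\|X\|_F=1$, and let $SX$ be a sample of $s$ rows of $X$. Then $\|SX\|_F=1$, and for every fixed $Y$,*

$$\mathbb E\,\|Y(I-S^TS)X\|_F^2\le\|Y\|_F^2/s.\tag{2}$$

*Moreover, $f=\|X^TX-(SX)^T(SX)\|_F$ satisfies $\mathbb Ef\le1/\sqrt s$ and $\Pr[f>\eta(\delta)/\sqrt s]\le\delta$.*

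*Proof:* Each row of $SX$ has squared length $1/s$. The matrix $YS^TSX$ is the average of the $s$ independent matrices $Z_t=Y^{(i_t)}X_{(i_t)}/p_{i_t}$. These have mean $YX$, and $\mathbb E\|Z_t\|_F^2=\sum_{i:p_i>0}|Y^{(i)}|^2\le\|Y\|_F^2$. Adding variances gives (2).

Taking $Y=X^T$ gives $\mathbb Ef\le1/\sqrt s$. In this case each $Z_t$ equals $uu^T$ for a unit vector $u$. Since $\|uu^T-vv^T\|_F^2=2-2(u^Tv)^2\le2$ for unit vectors $u$ and $v$, McDiarmid's inequality applies with $b=\sqrt2/s$. Take $x=\sqrt{\log(1/\delta)/s}$. ∎

### 2.3 Comparison of Residuals

Call a matrix *admissible* if it is symmetric, has rank at most $k$, and has all its eigenvalues in $[0,2]$. Every orthogonal projection of rank at most $k$ is admissible.

**Lemma 2.** *Suppose $\|X\|_F=\|Y\|_F$ and $\|XX^T-YY^T\|_F\le\alpha$. Then, for $\xi=2,F$ and every admissible $M$,*

$$\|(I-M)X\|_\xi^2\le\|(I-M)Y\|_\xi^2+\kappa\alpha,\tag{3}$$

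$$\|Y-Y_k\|_\xi^2\le\|X-X_k\|_\xi^2+\kappa\alpha.\tag{4}$$

*Proof:* Let $N=I-M$ and $E=XX^T-YY^T$. For (3) it suffices to show that $\nu_\xi(NEN)\le\kappa\alpha$. When $\xi=2$, this follows from $\|N\|_2\le1$. When $\xi=F$, note that $\operatorname{Tr}E=0$ and that $I-N^2$ has at most $k$ nonzero eigenvalues, all in $[0,1]$. Hence

$$|\operatorname{Tr}(NEN)|=|\operatorname{Tr}((I-N^2)E)|\le\sqrt k\,\alpha.$$

For (4), write $X_k=PX$, use $\|Y-Y_k\|_\xi\le\|(I-P)Y\|_\xi$, and apply (3) to $P$ with $X$ and $Y$ exchanged. ∎

## 3 The Linear Time CUR Decomposition

### 3.1 The Algorithm

Given $A\ne0$ and positive integers $c,r,k$, the LinearTimeCUR algorithm of [8] proceeds as follows.

1. Let $C^T$ be a sample of $c$ rows of $A^T$.
2. Let $y^t$ be the right singular vectors of $C$ and let $\ell=\min\{k,\operatorname{rank}C\}$. Set $\Phi=\sum_{t\le\ell}\sigma_t^{-2}(C)\,y^t(y^t)^T$.
3. Independently, let $R=SA$ be a sample of $r$ rows of $A$. Return $C$, $U=\Phi(SC)^T$, and $R$.

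A two-pass implementation is given in [8, Section 3.2].

Put $M=C\Phi C^T$. Then $CUR=MS^TSA$, and so

$$A-CUR=(I-M)A+M(I-S^TS)A.\tag{5}$$

We will bound the two terms by means of

$$\alpha=\|AA^T-CC^T\|_F,\qquad \rho=\|M(I-S^TS)A\|_F.$$

### 3.2 Analysis of the Sampling Step

**Theorem 1.** *Let $C,U,R$ be computed from $A\neq0$ as in Section 3.1, and let $\delta_c,\delta_r\in(0,1)$. Then, for $\xi=2,F$,*

$$\mathbb E\,\|A-CUR\|_\xi^2\le\|A-A_k\|_\xi^2+\Big(\frac{2\kappa}{\sqrt c}+\frac kr\Big)\|A\|_F^2.$$

*With probability at least $1-\delta_c-\delta_r$, for both norms at once,*

$$\|A-CUR\|_\xi^2\le\|A-A_k\|_\xi^2+\Big(\frac{2\kappa\,\eta(\delta_c)}{\sqrt c}+\frac k{\delta_rr}\Big)\|A\|_F^2.$$

*Proof:* Scaling $A$ scales $CUR$ by the same factor, so assume $\|A\|_F=1$. Then $\|C\|_F=1$. The matrix $M$ is the orthogonal projection onto the top $\ell$ left singular vectors of $C$, so $MC=C_k$ and $(I-M)M=0$. Apply (1) to (5), where the cross term vanishes, and then use (3) and (4):

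$$\|A-CUR\|_\xi^2\;\le\;\|(I-M)A\|_\xi^2+\rho^2\;\le\;\|C-C_k\|_\xi^2+\kappa\alpha+\rho^2\;\le\;\|A-A_k\|_\xi^2+2\kappa\alpha+\rho^2 .$$

By Lemma 1, $\mathbb E\alpha\le1/\sqrt c$ and $\Pr[\alpha>\eta(\delta_c)/\sqrt c]\le\delta_c$. Since $S$ is independent of $M$ and $\|M\|_F^2\le k$, (2) gives $\mathbb E\rho^2\le k/r$. Markov's inequality then gives $\Pr[\rho^2>k/(\delta_rr)]\le\delta_r$. ∎

Taking square roots, with Jensen's inequality for the expectation, we obtain

$$\mathbb E\,\|A-CUR\|_\xi\le\|A-A_k\|_\xi+\bigg(\Big(\frac{4\kappa^2}{c}\Big)^{1/4}+\Big(\frac kr\Big)^{1/2}\bigg)\|A\|_F$$

and, with probability at least $1-\delta_c-\delta_r$,

$$\|A-CUR\|_\xi\le\|A-A_k\|_\xi+\bigg(\Big(\frac{4\kappa^2\eta(\delta_c)^2}{c}\Big)^{1/4}+\Big(\frac k{\delta_rr}\Big)^{1/2}\bigg)\|A\|_F.$$

The first display is exactly (25) and (26) of [8, Theorem 4]. The second implies (27) and (28) there, which have $1+\sqrt{8\log(1/\delta_c)}$ in place of $\eta(\delta_c)$ and $\delta_r^2$ in place of $\delta_r$.

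Substituting values for $c$ and $r$ yields [8, Theorem 5]. Since $\|A-A_k\|_2\le\|A\|_F/\sqrt k$, taking $k$ of order $\epsilon^{-2}$ also yields the bound $\|A-CUR\|_2\le\epsilon\|A\|_F$ of [8].

## 4 The Constant Time CUR Decomposition

### 4.1 The Algorithm

The ConstantTimeCUR algorithm of [8] has two further parameters, a positive integer $w$ and a threshold $\gamma>0$. It differs from Section 3.1 only in the second step.

2′. Let $W$ be a sample of $w$ rows of $C$, with right singular vectors $z^t$. Let $\ell$ be the number of indices $t\le k$ with $\sigma_t^2(W)\ge\gamma\|W\|_F^2$. Set $\Phi=\sum_{t\le\ell}\sigma_t^{-2}(W)\,z^t(z^t)^T$.

A three-pass implementation, which stores only the indices and scalings that describe $C$ and $R$, is given in [8, Section 4.2].

We define $U$, $M$, $\alpha$, and $\rho$ as before, using this $\Phi$, so (5) remains valid. We also write $\Pi=\sum_{t\le\ell}z^t(z^t)^T$ for the orthogonal projection onto the retained vectors.

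### 4.2 Analysis of the Sampling Step

The matrix $M=C\Phi C^T$ need no longer be a projection. The following lemma supplies all that we need to know about it.

**Lemma 3.** *Suppose $\|W\|_F=1$ and $\|C^TC-W^TW\|_F\le\gamma$. Then $M$ is admissible, and for $\xi=2,F$,*

$$\|(I-M)C\|_\xi^2\le\|C(I-\Pi)\|_\xi^2+4\gamma.$$

*Proof:* Let $G=C^TC-W^TW$ and $D=\Phi G$. Since $\Phi W^TW=\Pi$ and $\|\Phi\|_2\le1/\gamma$,

$$\Phi C^TC=\Pi+D,\qquad\|D\|_F\le1.\tag{6}$$

The matrix $M=C(\Phi C^T)$ is positive semidefinite and has rank at most $k$. Its nonzero eigenvalues are those of $(\Phi C^T)C$, so they are at most $\|\Pi+D\|_2\le2$. Thus $M$ is admissible.

Multiplying (6) on the left by $C$ gives

$$(I-M)C=X-Y,\qquad\text{where } X=C(I-\Pi),\quad Y=CD.$$

Transposing (6) gives $C^TY=C^TC\Phi G=(\Pi+D^T)G$. Therefore

$$X^TY=(I-\Pi)D^T\cdot G,\qquad Y^TY=D^T(\Pi+D^T)\cdot G.$$

The factors multiplying $G$ have Frobenius norm at most $1$ and $2$, respectively. Hence $\nu_\xi(X^TY)\le\gamma$ and $\nu_\xi(Y^TY)\le2\gamma$, and (1) finishes the proof. ∎

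We can now bound the error for an arbitrary threshold.

**Theorem 2.** *Let $\gamma>0$, $\delta\in(0,1)$, and $\eta=\eta(\delta/3)$. Let $C,U,R$ be computed from $A\ne0$ as in Section 4.1, with $w\ge\eta^2/\gamma^2$. Then, with probability at least $1-\delta$, for both $\xi=2,F$,*

$$\|A-CUR\|_\xi\le\bigg(\|A-A_k\|_\xi^2+\Big(\frac{2\kappa\eta}{\sqrt c}+7\kappa^2\gamma\Big)\|A\|_F^2\bigg)^{1/2}+\Big(\frac{12k}{\delta r}\Big)^{1/2}\|A\|_F .$$

*Proof:* Assume again that $\|A\|_F=1$, so that $\|C\|_F=\|W\|_F=1$. Apply Lemma 1 to the three samples in turn, conditioning each time on the earlier ones and using Markov's inequality for the last. With probability at least $1-\delta$,

$$\alpha\le\frac{\eta}{\sqrt c},\qquad\|C^TC-W^TW\|_F\le\frac\eta{\sqrt w}\le\gamma,\qquad\rho^2\le\frac{3\|M\|_F^2}{\delta r}.\tag{7}$$

Suppose that (7) holds. By Lemma 3, $M$ is admissible, so $\|M\|_F^2\le4k$ and $\rho^2\le12k/(\delta r)$. For the other term of (5), we pass from $A$ to $W$ and back:

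$$\begin{aligned}
\|(I-M)A\|_\xi^2&\le\|(I-M)C\|_\xi^2+\kappa\alpha&&\text{by (3)}\\
&\le\|C(I-\Pi)\|_\xi^2+\kappa\alpha+4\gamma&&\text{by Lemma 3}\\
&\le\|W(I-\Pi)\|_\xi^2+\kappa\alpha+(4+\kappa)\gamma&&\text{by (3) for }C^T,W^T\\
&\le\|W-W_k\|_\xi^2+\kappa\alpha+(4+\kappa+\kappa^2)\gamma&&\text{as }\sigma_t^2(W)<\gamma\text{ for }\ell<t\le k\\
&\le\|C-C_k\|_\xi^2+\kappa\alpha+(4+2\kappa+\kappa^2)\gamma&&\text{by (4) for }C^T,W^T\\
&\le\|A-A_k\|_\xi^2+2\kappa\alpha+7\kappa^2\gamma&&\text{by (4) and }\kappa\ge1.
\end{aligned}\tag{8}$$

The triangle inequality in (5) completes the proof. ∎

**Corollary 1.** *Fix $\xi\in\{2,F\}$, $0<\epsilon\le1$, and $\delta\in(0,1)$, and let $\eta=\eta(\delta/3)$. Let $C,U,R$ be computed from $A\ne0$ as in Section 4.1.*

*(a) Suppose $\gamma=\epsilon^2/(100\kappa^2)$, $c\ge144\kappa^2\eta^2/\epsilon^4$, $w\ge10^4\kappa^4\eta^2/\epsilon^4$, and $r\ge48k/(\delta\epsilon^2)$. Then, with probability at least $1-\delta$,*

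$$\|A-CUR\|_\xi\le\|A-A_k\|_\xi+\epsilon\|A\|_F.$$

*(b) Suppose $\gamma=\epsilon/(100\kappa^2)$, $c\ge144\kappa^2\eta^2/\epsilon^2$, $w\ge10^4\kappa^4\eta^2/\epsilon^2$, and $r\ge192k/(\delta\epsilon^2)$. Then, with probability at least $1-\delta$,*

$$\|A-CUR\|_\xi^2\le\|A-A_k\|_\xi^2+\epsilon\|A\|_F^2.$$

*Proof:* Take $\|A\|_F=1$ and put $\tau=\|A-A_k\|_\xi\le1$. Since $1/6+7/100<1/4$, Theorem 2 bounds the error in (a) by $(\tau^2+\epsilon^2/4)^{1/2}+\epsilon/2\le\tau+\epsilon$. In (b) it bounds the squared error by

$$\Big(\sqrt{\tau^2+\epsilon/4}+\frac\epsilon4\Big)^2\le\tau^2+\Big(\frac14+\frac{\sqrt5}4+\frac1{16}\Big)\epsilon\le\tau^2+\epsilon.\qquad∎$$

### 4.3 Analysis of the Threshold

Theorem 6 of [8] pairs the conclusion of (a) with the threshold of (b). Its proof deduces an unsquared bound from a squared one, which calls for replacing $\epsilon$ by a multiple of $\epsilon^2$. That replacement is made in $c$ and $w$, but not in $\gamma$. The following example shows that it is needed there too.

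**Proposition 1.** *Let $k=2$, $0<\gamma\le1$, $\delta\in(0,1)$, and $\eta=\eta(\delta/3)$. Suppose $A$ has rank two, $\|A\|_F=1$, and $\sigma_2^2(A)=\gamma/2$. If $c,w\ge25\eta^2/\gamma^2$, then with probability at least $1-\delta$ the output of Section 4.1 satisfies $\|A-CUR\|_\xi\ge\sqrt{\gamma/2}$ for $\xi=2,F$, although $A=A_k$.*

*Proof:* On the event (7), apply (4) twice, with target rank one and the spectral norm. This gives $\sigma_2^2(W)\le\gamma/2+2\gamma/5<\gamma$. Hence $\operatorname{rank}(CUR)\le\ell\le1$, and the error is at least $\sigma_2(A)$. ∎

For $k=2$, both thresholds of [8] are at least $\epsilon/200$. When $\epsilon$ is small, sample sizes of order $\eta^2/\epsilon^8$ therefore satisfy the hypothesis of the proposition, and $m$ and $n$ may be taken as large as these sizes require. With $\delta=1/4$, the error is then at least $\sqrt\epsilon/20$ with probability at least $3/4$. This exceeds $\epsilon$ once $\epsilon<1/400$.

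## 5 Discussion and Conclusion

The two algorithms have essentially the same analysis. When $W=C$ and $\gamma=0$, the four middle steps of (8) become equalities, and what remains is the estimate in the proof of Theorem 1. The only extra idea needed for the second level of sampling is the identity (6).

The chain (8) also reproves the constant time SVD bound of [7] that is quoted as [8, Theorem 3], since $MA$ is precisely the approximation considered there. With $\gamma$, $c$, and $w$ as in Corollary 1(b), it gives $\|A-MA\|_\xi^2\le\|A-A_k\|_\xi^2+\epsilon\|A\|_F^2$ with probability at least $1-\delta$. These sample sizes scale as $\epsilon^{-2}$, whereas the quoted ones scale as $\epsilon^{-4}$. We do not claim that any of our sample sizes are optimal.

## References

[1] A. Bakshi and D. P. Woodruff. Sublinear time low-rank approximation of distance matrices. arXiv:1809.06986, 2018.

[2] G. Blanchard, O. Bousquet, and L. Zwald. Statistical properties of kernel principal component analysis. *Machine Learning*, 66:259–294, 2007.

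[3] C. Boutsidis and D. P. Woodruff. Optimal CUR matrix decompositions. arXiv:1405.7910, 2014.

[4] N.-H. Chia, A. Gilyén, T. Li, H.-H. Lin, E. Tang, and C. Wang. Sampling-based sublinear low-rank matrix arithmetic framework for dequantizing quantum machine learning. arXiv:1910.06151, 2019.

[5] M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. arXiv:1410.6801, 2014.

[6] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. *SIAM J. Comput.*, 36(1):132–157, 2006.

[7] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix. *SIAM J. Comput.*, 36(1):158–183, 2006.

[8] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices III: Computing a compressed approximate matrix decomposition. *SIAM J. Comput.*, 36(1):184–206, 2006. Statements and numbering are cited from the preprint version.

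[9] P. Drineas, M. W. Mahoney, and S. Muthukrishnan. Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.*, 30(2):844–881, 2008.

[10] A. Frieze, R. Kannan, and S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. *J. ACM*, 51(6):1025–1041, 2004.

[11] A. Gilyén, S. Lloyd, and E. Tang. Quantum-inspired low-rank stochastic regression with logarithmic dependence on the dimension. arXiv:1811.04909, 2018.

[12] R. Kannan and S. Vempala. Randomized algorithms in numerical linear algebra. *Acta Numerica*, 26:95–135, 2017.

[13] M. W. Mahoney. Lecture notes on randomized linear algebra. arXiv:1608.04481, 2016.

[14] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics, 1989*, pages 148–188. Cambridge University Press, 1989.

[15] C. Musco and C. Musco. Projection-cost-preserving sketches: Proof strategies and constructions. arXiv:2004.08434, 2020.
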